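# Block Coordinate Descent for MAP Gets Stuck in Every Small Dual

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dual block coordinate descent is a standard way to solve linear programming relaxations of the MAP problem, but it can stop at suboptimal points. Many duals and many kinds of blocks have been proposed, and one may hope that some combination removes this defect. We prove that no dual of subexponential size does so with blocks of small treewidth. We allow any upper bound that is a sum of convex terms of small dimension, and any monotone update on any such block. This includes tightened relaxations, extended formulations, and tree, cycle and hypertree blocks. For the three-label Potts model on a grid of $m$ pixels, every such dual has a point from which the bound never comes within $m^{1-\epsilon}$ of the MAP value, although the basic relaxation is tight and has a unique solution. The result is unconditional. It also shows that the standard dual has the best possible worst-case error, up to a polynomial in the treewidth of the blocks.

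## 1 Introduction

Finding the most likely assignment (MAP) in a graphical model is NP-hard, but the pairwise linear programming (LP) relaxation often finds it in practice. On large sparse models, the fastest solvers for this relaxation perform block coordinate descent in a dual (Kolmogorov, 2006; Werner, 2007; Globerson & Jaakkola, 2008; Kappes *et al.*, 2015). Their fixed points are optimal for two labels (Kolmogorov & Wainwright, 2005). With more labels, the iterates may converge (Voráček & Werner, 2024) to a point that is not optimal.

The designer of such a method chooses a dual and a family of blocks. Sontag & Jaakkola (2009) related several duals by monotone transformations and enlarged the blocks to spanning trees. They proposed cycles and hypertrees as further blocks, and asked for algorithms that are guaranteed to reach a dual solution from which MAP can be decoded. Other work enlarges the dual with clusters (Sontag *et al.*, 2008; Lev-Ran *et al.*, 2026). These choices matter, since equivalent formulations of one LP can have different fixed points (Dlask & Werner, 2020). The known examples of bad fixed points each concern a particular dual. They leave open whether a better dual, with suitable blocks, has none.

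We rule this out. Consider any dual that is a sum of at most $2^h$ convex functions of at most $h$ linear forms each. Allow every update that does not increase the objective and whose block has treewidth at most $h$, however many variables the block contains. For the three-label ferromagnetic Potts model on a square grid, we show that there are bounded data terms and a starting point from which the error stays above $h^{-C}$ per pixel forever, where $C$ is an absolute constant (Theorem 6.1). On the same instance, the pairwise LP has a unique and integral solution. In the standard dual, the error at such points is at most $2/h$ per pixel (Proposition 6.2). With many labels, every such dual gets stuck at the trivial bound, almost as far from the MAP value as the range of the potentials permits (Theorem 5.1).

Lower bounds on extended formulations (Yannakakis, 1991; Fiorini *et al.*, 2015) concern the optimum of a relaxation, and so cannot show this: a small LP solves our instances. Our starting point is instead that coordinate descent on an LP acts as constraint propagation (Werner *et al.*, 2020; Dlask & Werner, 2024), and that propagation is limited by monotone circuit size (Bessiere *et al.*, 2009). We borrow the random colouring of labels, and the decomposition into spread sets, from lifting theorems in circuit and communication complexity (Göös *et al.*, 2017; Garg *et al.*, 2018; Lovett *et al.*, 2022; de Rezende & Vinyals, 2025).

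Those theorems do not apply directly, for two reasons. There may be exponentially many blocks, each a large convex program with arbitrary real coefficients. Also, a convex term can have infinitely many faces, so there is no finite set of Boolean facts to propagate. We handle the first difficulty with a search along separators, and the second by decomposing along affine subspaces.

## 2 MAP and the Pairwise Relaxation

Let $G=(V,E)$ be a graph whose nodes take labels in $[k]=\{1,\dots,k\}$. The score of an assignment is $\theta(\mathbf x)=\sum_{ij\in E}\theta_{ij}(x_i,x_j)$, and $\mathrm{MAP}(\theta)$ is the largest score. The local polytope $M_L$ consists of the vectors $\mu\ge0$ that satisfy

$$\sum_a\mu_i(a)=1,\qquad \sum_b\mu_{ij}(a,b)=\mu_i(a) \tag{1}$$

at every node and at both ends of every edge. The pairwise relaxation is $\mathrm{LP}(\theta)=\max_{\mu\in M_L}\langle\theta,\mu\rangle$. Its *standard dual* minimizes

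$$\sum_i\max_a f_i(a)+\sum_{ij}\max_{a,b}f_{ij}(a,b) \tag{2}$$

over messages $\delta$, where $f_i(a)=\sum_j\delta_{ji}(a)$ and $f_{ij}(a,b)=\theta_{ij}(a,b)-\delta_{ji}(a)-\delta_{ij}(b)$. Node potentials, when present, are added to $f_i$.

We call a model *decodable* if its pairwise LP has a unique optimum and this optimum is integral. The MAP assignment can then be read node by node from some optimum of Eq. (2) (Sontag & Jaakkola, 2009, Theorem 6.5).

The *grid Potts model* has three labels on a square grid of $m$ pixels, and score

$$\phi(\mathbf x)=\sum_i\phi_i(x_i)-\sum_{ij}[x_i\ne x_j].$$

Its only parameters are the data terms $\phi_i$.

## 3 Duals and Blocks

In the next two definitions, $\theta$ denotes the parameters of a model on a fixed graph. These are either the edge potentials or the Potts data terms.

**Definition 3.1.** *A* bound *is a function*

$$J(\theta,y)=\sum_{\alpha=1}^N g_\alpha(A_\alpha y+B_\alpha\theta) \tag{3}$$

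*such that $J(\theta,y)\ge\mathrm{MAP}(\theta)$ for all $\theta$ and $y$. Here $A_\alpha,B_\alpha$ are real matrices, and each* term *$g_\alpha$ is convex with values in $\mathbb R\cup\{+\infty\}$. The bound is $h$-*small *if $N\le2^h$ and each $g_\alpha$ has at most $h$ arguments. It is a* dual *if for each $\theta$ some $y$ satisfies $J(\theta,y)\le\mathrm{LP}(\theta)$.*

**Definition 3.2.** *Fix $\theta$. A* move *is a change from $y$ to $y'$ with $J(\theta,y')\le J(\theta,y)<\infty$. Its* graph *has the terms as vertices, and joins $\alpha$ to $\beta$ if some changed coordinate has a nonzero column in both $A_\alpha$ and $A_\beta$. Its* width *is the treewidth of this graph. A point $y$ with $J(\theta,y)<\infty$ is an $h$-*trap *if no finite sequence of moves of width at most $h$, starting from $y$, decreases $J$.*

Moves need not minimize over their blocks, and they may leave the objective unchanged. A trap therefore defeats every schedule and every rule for breaking ties. Traps play the role of the pre-interior local minima of Werner *et al.* (2020).

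Constraints enter Eq. (3) as indicator functions. The dual of any linear extended formulation has this form, with terms of one argument. Second-order cones and small semidefinite cones are allowed as well. On the grid Potts model, the duals $F_L$, $F_{L,E}$, $F_{L,V}$ and $F_{MPLP}$ of Sontag & Jaakkola (2009) have $O(m)$ terms with $O(1)$ arguments. In Eq. (2), a spanning tree update has width one and a cycle update has width at most two. Methods that add clusters adaptively are covered by including all candidate clusters in $J$ from the start.

We first show that every bound behaves like a reparameterization, in that its gap to any assignment splits into nonnegative local slacks. This is a version of the slack factorizations of Yannakakis (1991) and Gouveia *et al.* (2013). Write $p=(\theta,y)$ and $L_\alpha p=A_\alpha y+B_\alpha\theta$. By padding, we assume that all terms have exactly $h$ arguments.

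**Lemma 3.3.** *Let $J$ be an $h$-small bound in the edge potentials, and let $J(p_0)=0$ at $p_0=(0,y_0)$. There are vectors $\lambda_\alpha(\mathbf x)\in\mathbb R^h$ with*

$$\sum_\alpha A_\alpha^{\top}\lambda_\alpha(\mathbf x)=0 \tag{4}$$

*such that, whenever $J(p)<\infty$, the slacks*

$$s_\alpha(\mathbf x,p)=g_\alpha(L_\alpha p)-g_\alpha(L_\alpha p_0)-\langle\lambda_\alpha(\mathbf x),L_\alpha(p-p_0)\rangle$$

*are nonnegative and satisfy*

$$\sum_\alpha s_\alpha(\mathbf x,p)=J(p)-\theta(\mathbf x). \tag{5}$$

*Proof.* Let $\mu^{\mathbf x}$ be the indicator vector of $\mathbf x$. Since $J(p)\ge\langle\theta,\mu^{\mathbf x}\rangle$ with equality at $p_0$, the vector $(\mu^{\mathbf x},0)$ is a subgradient of $J$ at $p_0$.

Redefine $g_\alpha$ to be $+\infty$ outside $L_\alpha(\operatorname{dom}J)$. This leaves $J$ unchanged. Each $L_\alpha$ now maps the relative interior of $\operatorname{dom}J$ into that of $\operatorname{dom}g_\alpha$, so the chain rule for subgradients applies (Rockafellar, 1970, Theorems 6.6 and 23.9). It gives $\lambda_\alpha(\mathbf x)\in\partial g_\alpha(L_\alpha p_0)$ with $\sum_\alpha L_\alpha^\top\lambda_\alpha(\mathbf x)=(\mu^{\mathbf x},0)$. All the claims follow. □

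For fixed $p$, the slack $s_\alpha(\mathbf x,p)$ is an affine function of $\lambda_\alpha(\mathbf x)$. We use this repeatedly.

## 4 A Hard Model

From now on $h$ is a sufficiently large integer, and

$$n=h^8,\qquad k=h^{25},\qquad \kappa=k/2,\qquad q=(30h)^3,\qquad W=h^2.$$

In the model below, each node selects at most three of its edges, and each unselected edge is penalized. Counting shows that most edges are penalized, and the pairwise LP detects this. Small parts of the graph give no sign of it.

**Lemma 4.1.** *There is a graph $G$ on $n$ nodes, with all degrees in $[10h,30h]$, in which every set $F$ of at most $6qW$ edges satisfies $|F|\le2|V(F)|$. Here $V(F)$ is the set of endpoints of $F$.*

*Proof.* Include each edge independently with probability $20h/n$. By the Chernoff bound, the degree condition fails with probability $n\exp(-\Omega(h))=o(1)$. The expected number of sets of $t\le12qW$ nodes that span at least $2t$ edges is at most

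$$\sum_t\binom nt\binom{\binom t2}{2t}\Big(\frac{20h}{n}\Big)^{2t}\le\sum_t\big(O(h^2t/n)\big)^t=o(1),$$

because $h^2t/n=O(1/h)$. □

Fix this graph, and number the edges at each node. A *colour* is one of the $q$ triples in $[30h]^3$. At a node, it *selects* the incident edges whose numbers occur in the triple. A colouring $\sigma$ of at most $W$ nodes is *consistent* if, for every set $F$ of at most $6qW$ edges, some extension of $\sigma$ to $V$ selects all of $F$.

Restrictions of consistent colourings are consistent. A consistent colouring selects every edge whose two ends it colours. The next lemma is a standard argument from resolution width (Ben-Sasson & Wigderson, 2001; Atserias & Dalmau, 2008).

**Lemma 4.2.** *The empty colouring is consistent. Every consistent colouring extends consistently to any superset of its domain with at most $W$ nodes.*

*Proof.* Let $\sigma$ be inconsistent, with domain $I$ of size at most $W$, and let $F$ be a witness. The edges of $F$ that $\sigma$ does not select cannot be assigned to endpoints outside $I$ with at most three per node. By Hall's theorem, some subset $F'$ of them has $|F'|>3|V(F')\setminus I|$, and $F'$ is itself a witness. Lemma 4.1 gives

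$$2|V(F')|\ge|F'|>3|V(F')|-3|I|.$$

Hence $|V(F')|<3|I|$ and $|F'|<6|I|$. In particular, $I\neq\emptyset$.

Now let $\sigma$ be consistent on fewer than $W$ nodes, and consider one more node. If all $q$ colours for that node gave inconsistent colourings, each would have a witness of size less than $6W$. The union of these would be a witness against $\sigma$. Thus we can extend one node at a time. □

Next we hide the colours among the labels. Give each pair $(i,a)\in V\times[k]$ an independent uniform colour $\chi_i(a)$.

**Lemma 4.3.** *If every $\chi_i$ is onto, there is a decodable $\theta$ with entries in $[-1,0]$ such that $\mathrm{MAP}(\theta)\le-(1-1/h)|E|$, and $\theta_{ij}(a,b)=0$ whenever $\chi_i(a)$ or $\chi_j(b)$ selects $ij$.*

*Proof.* Orient $G$ so that the in-degree and out-degree of each node differ by at most one. Choose $\mathbf x^*$ so that each node selects three of its outgoing edges. The set $E^*$ of unselected edges has size $|E|-3n$ and touches every node.

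Let $\theta_{ij}(a,b)$ be $0$ if either colour selects $ij$, and $-1$ otherwise. Then add $\eta=1/(4h)$ to $\theta_{ij}(x_i^*,x_j^*)$ for each $ij\in E^*$. Under any $\mu\in M_L$, the probabilities that the edges are selected sum to at most $3n$. Therefore

$$\langle\theta,\mu\rangle\le-|E^*|+\eta\sum_{ij\in E^*}\mu_{ij}(x_i^*,x_j^*)\le-(1-\eta)|E^*|.$$

Equality holds at $\mathbf x^*$, and it forces $\mu_i(x_i^*)=1$ for all $i$. Finally, $|E|\ge5hn$ gives $(1-\eta)|E^*|\ge(1-1/h)|E|$. □

Let $X=[k]^V$. A *cell* $(P,I)$ is a nonempty set $P\subseteq X$ whose members all agree on $I\subseteq V$. We call $I$ its *core*. The cell is *safe* if the colouring $(\chi_i(x_i))_{i\in I}$, which is common to all $\mathbf x\in P$, is consistent.

A cell is *$r$-spread* if, for every $K\subseteq V\setminus I$, each labelling of $K$ occurs in at most a fraction $r^{-|K|}$ of $P$. A subset containing at least a fraction $1/t$ of an $r$-spread cell is $(r/t)$-spread with the same core.

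The following is a variant of the colourful sunflower lemma of de Rezende & Vinyals (2025).

**Lemma 4.4.** *Let $(P,I)$ be $r$-spread with $r\ge nq$. For each $\mathbf x\in P$, let $I(\mathbf x)\supseteq I$ have at most $W$ nodes. Suppose that these data do not depend on $\chi$. The probability that $(P,I)$ is safe, but no $\mathbf x\in P$ is coloured consistently on $I(\mathbf x)$, is at most $\exp(-r/(4nq))$.*

*Proof.* Condition on $(\chi_i)_{i\in I}$, and assume that the cell is safe. By Lemma 4.2, we can give each $\mathbf x$ a target colouring $z(\mathbf x)$ of $V$ that extends the colours of the core and is consistent on $I(\mathbf x)$. Say that $\mathbf x$ *succeeds* if $(i,x_i)$ has colour $z_i(\mathbf x)$ for every $i\notin I$. It suffices that some $\mathbf x$ succeeds.

As in McDiarmid (1981), we compare with a model in which each pair $(i,a)$ receives each colour independently with probability $1/q$. Switch the pairs to this model one at a time. Given all other pairs, either success is already certain, or it occurs exactly when $(i,a)$ receives one of $c$ specified colours, for some $c\ge0$. Since $c/q\ge1-(1-1/q)^c$, switching cannot increase the probability of success.

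Let $n'=n-|I|$. In the independent model, the expected number of successes is $\nu=|P|q^{-n'}$. Let $\Lambda$ be the sum of the joint success probabilities over ordered pairs $\mathbf x,\mathbf x'$ that share a requirement, including $\mathbf x=\mathbf x'$. Grouping the pairs by the set $K$ of nodes at which they share a requirement gives

$$\Lambda\le\nu^2\sum_{K\ne\emptyset}(q/r)^{|K|}\le\nu^2\big((1+q/r)^n-1\big)\le2\nu^2nq/r.$$

By Janson's inequality (Janson *et al.*, 2000, Theorem 2.14), the probability of no success is at most $\exp(-\nu^2/(2\Lambda))$. □

## 5 Traps

**Theorem 5.1.** *Let $J$ be any $h$-small bound in the edge potentials of $G$, with $k$ labels. Assume that for every $\theta\le0$ some $y$ has $J(\theta,y)\le0$, as holds for every dual. Then there are a decodable $\theta$ with entries in $[-1,0]$ and an $h$-trap $y$ such that*

$$J(\theta,y)=0,\qquad \mathrm{LP}(\theta)=\mathrm{MAP}(\theta)\le-(1-1/h)|E|.$$

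*If $J(\theta,0)\le0$ for all $\theta\le0$, the trap can be taken to be $y=0$.*

The proof has three steps. Before drawing $\chi$, we let each term partition most assignments into cells. We then choose $\chi$ so that safe cells always lead to further safe cells. Finally, we show that each term has zero slack on its safe cells, and that this property survives every move and prevents any decrease of $J$.

### 5.1 Pieces

Choose $p_0=(0,y_0)$ with $J(p_0)=0$, and apply Lemma 3.3. Define the *weight* of a cell by

$$w(P,I)=|P|\,\kappa^{|I|}/k^n.$$

Since $|P|\le k^{n-|I|}$, we have

$$|I|\le\log_2\big(1/w(P,I)\big). \tag{6}$$

Given a term $\alpha$ and a nonempty $R\subseteq X$, consider the cells of the form

$$P=\{\mathbf x\in R:\ \mathbf x_I=\mathbf a,\ \lambda_\alpha(\mathbf x)\in H\},$$

where $H$ is an affine subspace of $\mathbb R^h$. Choose $I,\mathbf a,H$ to maximize $w(P,I)(1+1/h)^{h-\dim H}$. We call the result a *piece* of $\alpha$. It has three properties.

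- **(P1)** It is $\kappa$-spread.
- **(P2)** Its weight is at least $|R|/(3k^n)$.
- **(P3)** An affine function of $\lambda_\alpha(\mathbf x)$ either vanishes on all of $P$, or is nonzero on at least a fraction $1/(h+1)$ of $P$.

For (P1), compare with the cells obtained by fixing further labels. For (P2), compare with $I=\emptyset$ and $H=\mathbb R^h$. For (P3), suppose that the function has both zero and nonzero values on $P$. Its zeros cut out a proper affine subspace of $H$, which by maximality contains at most a fraction $h/(h+1)$ of $P$.

Let $T=N(h+1)+1$ and $X_0=X$. For $\ell=0,\dots,T$, and separately for each $\alpha$, start with $R=X_\ell$ and remove pieces of $\alpha$ until $|R|<k^n/(2NT)$. These are the *level $\ell$ pieces* of $\alpha$. For $\ell<T$, let $X_{\ell+1}$ consist of the assignments that lie in a level $\ell$ piece of every term.

Each level loses at most $k^n/(2T)$ assignments. Hence $|X_\ell|\ge k^n/2$, and $(X_\ell,\emptyset)$ is $\kappa$-spread. Every piece has weight at least $1/(6NT)\ge2^{-3h}$, so its core has at most $3h$ nodes.

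### 5.2 Choosing the Colours

A *test* is a set $\{\mathbf x\in X:u(\mathbf x)>0\}$, where $u$ is an affine function of $(\lambda_\alpha(\mathbf x))_{\alpha\in S}$ for some set $S$ of at most $3h^2$ terms. Halfspaces in $\mathbb R^D$ cut at most $(t+1)^{D+1}$ different subsets out of $t$ points (Sauer, 1972). The number of tests is therefore at most

$$(N+1)^{3h^2}(k^n+1)^{3h^3+1}=\exp\big(O(h^{11}\log h)\big).$$

A test $Q$ is *admissible* for a $\kappa$-spread cell $(P,I)$ if $|P\cap Q|\ge|P|/(h+3)$. In that case we define the *children* of the cell under $Q$ as follows. Start with $R=P\cap Q$. While $|R|\ge|P\cap Q|/2$, remove from $R$ a cell $(\{\mathbf x\in R:\mathbf x_{I'}=\mathbf a\},I')$ with $I'\supseteq I$ of maximum weight.

Each child is $\kappa$-spread and has weight at least $w(P,I)/(2h+6)$. The union of the children, taken with core $I$, is $\kappa/(2h+6)$-spread.

For $1\le\ell\le T$, the *listed cells of level $\ell$* are $(X_\ell,\emptyset)$, the level $\ell$ pieces, and their descendants for $2h$ generations under all admissible tests. They all lie in $X_\ell$. By Eq. (6), their cores have size at most

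$$3h+2h\log_2(2h+6)\le W-3h.$$

A cell has at most $k^n$ children under each test. The total number of listed cells is thus $\exp(O(h^{12}\log h))$. None of these constructions depends on $\chi$.

**Lemma 5.2.** *With probability $1-o(1)$, every $\chi_i$ is onto, and every safe listed cell of level $\ell$ has the following properties.*

1. *If its generation is less than $2h$, it has a safe child under every admissible test.*
2. *For every $\alpha$, it intersects a safe level $\ell-1$ piece of $\alpha$.*

*Proof.* For the first property, apply Lemma 4.4 to the union of the children. Take $I(\mathbf x)$ to be the core of the child that contains $\mathbf x$.

For the second, apply Lemma 4.4 to the cell $(P,I)$ itself. Each $\mathbf x\in P\subseteq X_\ell$ lies in a level $\ell-1$ piece of $\alpha$. Take $I(\mathbf x)$ to be the union of $I$ and the core of that piece.

In both cases $|I(\mathbf x)|\le W$ and $r\ge\kappa/(2h+6)$. Each application therefore fails with probability $\exp(-\Omega(h^{13}))$, and there are $\exp(O(h^{12}\log h))$ applications. Some $\chi_i$ fails to be onto with probability at most $nq(1-1/q)^k=o(1)$. □

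Fix such a $\chi$, and let $\theta$ be given by Lemma 4.3.

### 5.3 An Invariant of Block Updates

**Definition 5.3.** *A point $p$ with $J(p)<\infty$ is $\ell$-*supporting *if, for every $\alpha$, the slack $s_\alpha(\cdot,p)$ vanishes on all safe level $\ell$ pieces of $\alpha$.*

**Lemma 5.4.** *There is a $0$-supporting point $p=(\theta,y)$ with $J(p)=0$.*

*Proof.* Let $d$ be the number of entries of $\theta$. For an entry $e=(ij,a,b)$, let $\theta^e$ equal $-d$ at $e$ and zero elsewhere. Choose $p_e=(\theta^e,y_e)$ with $J(p_e)\le0$. Since $\mathrm{MAP}(\theta^e)=0$, we have $J(p_e)=0$. Put $c_e=|\theta_e|/d$ and

$$p=\sum_ec_ep_e+\Big(1-\sum_ec_e\Big)p_0. \tag{7}$$

This is a convex combination whose first component is $\theta$.

Let $(P,I)$ be a safe piece of $\alpha$, and let $c_e>0$. We claim that $s_\alpha(\cdot,p_e)$ vanishes on $P$. If it does not, then by (P3) it is positive on at least a fraction $1/(h+1)$ of $P$. By Eq. (5), it can be positive only where $(x_i,x_j)=(a,b)$. Since $1/(h+1)>1/\kappa$, (P1) forces both $i$ and $j$ into the core, with labels $a$ and $b$. The piece is safe, so one of the two colours selects $ij$. Then $\theta_e=0$, a contradiction.

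For every $\mathbf x$ we have

$$\sum_ec_es_\alpha(\mathbf x,p_e)=s_\alpha(\mathbf x,p)+\gamma_\alpha,$$

where $\gamma_\alpha\ge0$ is the gap in Jensen's inequality for $g_\alpha\circ L_\alpha$ at the combination (7). The left side vanishes on the safe pieces of $\alpha$, so $p$ is $0$-supporting. Lemma 5.2(2), applied to the safe cell $(X_1,\emptyset)$, shows that every term has a safe level $0$ piece. Hence all $\gamma_\alpha$ are zero, and $J(p)=-\sum_\alpha\gamma_\alpha=0$. □

**Lemma 5.5.** *Let $p$ be $\ell$-supporting with $\ell<T$, and let $p'$ be obtained from $p$ by a move of width at most $h$. Then $J(p')=J(p)$, and both $p$ and $p'$ are $(\ell+1)$-supporting.*

*Proof.* All listed cells in this proof have level $\ell+1$. Since $p$ is $\ell$-supporting, Lemma 5.2(2) gives:

$(*)$ No slack $s_\alpha(\cdot,p)$ is positive throughout a safe listed cell.

Suppose that $s_\alpha(\cdot,p)$ does not vanish on some safe level $\ell+1$ piece of $\alpha$. By (P3), the test $\{s_\alpha(\cdot,p)>0\}$ is admissible for that piece. Its safe child contradicts $(*)$. Thus $p$ is $(\ell+1)$-supporting.

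Define $\Delta_\alpha(\mathbf x)=s_\alpha(\mathbf x,p)-s_\alpha(\mathbf x,p')$, and $\Delta_U=\sum_{\alpha\in U}\Delta_\alpha$ for a set $U$ of terms. By Eq. (5),

$$\Delta_{[N]}=J(p)-J(p')\ge0.$$

Let $\partial U$ be the set of neighbours of $U$, outside $U$, in the graph of the move.

*The function $\Delta_U$ is affine in $(\lambda_\beta(\mathbf x))_{\beta\in\partial U}$.* To see this, let $v$ agree with $y'-y$ on the coordinates that have a nonzero column in some $A_\alpha$ with $\alpha\in U$, and let $v$ be zero elsewhere. Then $A_\alpha v=A_\alpha(y'-y)$ for $\alpha\in U$, and $A_\beta v=0$ for $\beta\notin U\cup\partial U$. By Eq. (4),

$$\Delta_U(\mathbf x)=\text{const}+\sum_{\alpha\in U}\langle\lambda_\alpha(\mathbf x),A_\alpha v\rangle=\text{const}-\sum_{\beta\in\partial U}\langle\lambda_\beta(\mathbf x),A_\beta v\rangle. \tag{8}$$

So $\{\Delta_U>0\}$ is a test whenever $|\partial U|\le3h^2$, regardless of the size of $U$.

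Assume now that one of the remaining claims fails. We find a set $U$ with $|\partial U|\le1$, and a safe listed cell of generation at most one on which $\Delta_U>0$.

- If $J(p')<J(p)$, take $U=[N]$ and the cell $(X_{\ell+1},\emptyset)$.
- Otherwise, some $s_\alpha(\cdot,p')$ does not vanish on a safe level $\ell+1$ piece of $\alpha$. By (P3) and Lemma 5.2(1), it is positive throughout a safe child of that piece. On this child $s_\alpha(\cdot,p)=0$, so $\Delta_\alpha<0$. Take $U=[N]\setminus\{\alpha\}$.

We next shrink $U$ while keeping $\Delta_U>0$ on a safe listed cell. The graph induced on $U$ has treewidth at most $h$. Hence $U$ has a partition into $U_1,U_2,Z$ with $|Z|\le h+1$, with $|U_1|,|U_2|\le\frac23|U|$, and with no edge between $U_1$ and $U_2$ (Robertson & Seymour, 1986). Note that $\partial U_1,\partial U_2\subseteq\partial U\cup Z$.

At each point of the current cell, at least one of the functions

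$$\Delta_{U_1},\qquad \Delta_{U_2},\qquad \Delta_\beta\quad(\beta\in Z)$$

is positive. There are at most $h+3$ of them, so one defines an admissible test. Pass to a safe child under this test. If the function is $\Delta_{U_1}$ or $\Delta_{U_2}$, replace $U$ by the corresponding set and repeat.

The set $U$ stays nonempty because $\Delta_U>0$. As $N\le2^h$, it can be replaced at most $h/\log_2(3/2)<1.71h$ times. The generation therefore never exceeds $2h$, and every boundary has at most $1+2h(h+1)\le3h^2$ terms. This justifies each use of Eq. (8) and Lemma 5.2(1).

The search ends at a safe listed cell on which a single $\Delta_\beta$ is positive. On that cell $s_\beta(\cdot,p)\ge\Delta_\beta>0$, which contradicts $(*)$. □

Each application of Lemma 5.5 uses up one level, whereas an algorithm may make any number of moves. A dimension count closes this gap.

*Proof of Theorem 5.1.* Let $p^{(0)}$ be the point of Lemma 5.4, and let $p^{(0)},p^{(1)},\dots$ be any sequence of moves of width at most $h$. Put

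$$\ell_t=\sum_\alpha\dim\operatorname{span}\{s_\alpha(\cdot,p^{(u)}):u\le t\}.$$

The slacks of $\alpha$ are affine functions of $\lambda_\alpha(\mathbf x)\in\mathbb R^h$, so $\ell_t\le N(h+1)<T$.

We show by induction that $p^{(0)},\dots,p^{(t)}$ are all $\ell_t$-supporting. Lemma 5.5, applied to the null move, shows that a supporting point remains supporting at all higher levels. This gives the case $t=0$. If $\ell_{t+1}>\ell_t$, Lemma 5.5 gives the inductive step. If $\ell_{t+1}=\ell_t$, each slack of $p^{(t+1)}$ is a linear combination of earlier slacks of the same term. It therefore vanishes on the safe level $\ell_t$ pieces of that term.

Lemma 5.5 now applies to every move, so $J(p^{(t)})=0$ for all $t$. The claims about $\theta$ come from Lemma 4.3. If $J(\theta,0)\le0$ for all $\theta\le0$, take $y_0=0$ and all $y_e=0$ in Eq. (7). □

## 6 Transformations

We now transfer the result to three labels and the grid, where the usual duals and their tree blocks are well within our limits on dimension and width. The encoding follows the approach of Průša & Werner (2015, 2017), who embed linear programs in local polytopes. Here it must also preserve integral solutions and uniqueness.

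**Theorem 6.1.** *There is a constant $C$ such that the following holds for all large $h$ and all square grids with $m\ge h^C$ pixels. For every $h$-small dual $J$ of the grid Potts model, there are data terms $\phi$ with entries in $[-9,9]$ for which the model is decodable, and an $h$-trap $y$ with*

$$J(\phi,y)\ge\mathrm{MAP}(\phi)+m/h^C.$$

*In particular, for each $\epsilon\in(0,1)$ and all large $m$, taking $h=\lfloor m^{\epsilon/C}\rfloor$ gives an error of at least $m^{1-\epsilon}$.*

*Proof.* We encode the local polytope of the model of Section 4. Throughout, "polynomial" means bounded by a fixed polynomial in $h$.

**Planar equations.** Using partial sums, rewrite Eq. (1) as polynomially many *elementary equations* $l_1+l_2+l_3=1$. Each literal $l$ is a variable $u\in[0,1]$ or its complement $\bar u=1-u$. For instance, $u+v=t$ becomes $u+v+\bar t=1$.

Draw the incidence graph in the plane with polynomially many crossings, drawing each variable as a tree of maximum degree three. At each crossing, cut both lines, and treat the four ends $u,v,u',v'$, in cyclic order, as separate variables. Join them by

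$$\begin{aligned}
t_1+t_2+u&=1,& t_2+t_3+\bar v&=1,& t_3+t_4+\bar u'&=1,\\
t_4+t_1+v'&=1,& t_1+t_2+t_0&=1,& t_3+t_4+\bar t_0&=1.
\end{aligned}$$

The first four equations form a cycle with $t_1,\dots,t_4$. The last two lie inside the cycle, so the gadget is planar. Signed sums of the equations give $u=u'$ and $v=v'$. For $u,v\in\{0,1\}$, the gadget has exactly one solution in $[0,1]$, and it is integral. Thus the whole system implies Eq. (1), and each integral $\mu\in M_L$ has a unique extension, which is integral.

**Pixels.** A planar graph of maximum degree three has an orthogonal drawing in a grid of polynomial size (Valiant, 1981). Dilate the drawing by a factor of ten, so that the pixels it uses induce a subdivision of the graph. Surround it with unused pixels.

Give each pixel a set of allowed labels. An unused pixel allows only label 1. An equation pixel allows all three labels, with label $a$ indicating that its $a$-th literal is true. Every other pixel allows two labels, which stand for true and false.

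For a grid edge whose ends have allowed sets $S$ and $S'$, we use the penalty

$$\pi(x,x')=[x\ne x']+\psi(x,x')+2[x\notin S]+2[x'\notin S'],$$

with $\psi$ taken from the following table. Here $\{a,b,c\}=\{1,2,3\}$.

| $S$ | $S'$ | Relation | $\psi(x,x')$ |
|---|---|---|---|
| $\{a,b\}$ | $\{a,b\}$ | $aa,\ bb$ | $0$ |
| $\{a,b\}$ | $\{a,c\}$ | $aa,\ bc$ | $-\frac12[x=b]-\frac12[x'=c]$ |
| $\{a,b,c\}$ | $\{a,b\}$ | $aa,\ bb,\ cb$ | $\frac12[x'=a]-\frac12[x=a]-[x=c]$ |
| any | $\{a\}$ | $S\times\{a\}$ | $-[x\ne a]$ |

In each row, $\pi$ is zero on the stated relation and at least $1/2$ elsewhere. It equals the Potts cost plus one unary term at each end, of absolute value at most two.

The first two rows carry a truth value along a path. At most three uses of the second row convert any ordered pair of labels into any other, which also provides negation. The third row attaches the $a$-th literal to its equation. The fourth serves all edges at unused pixels.

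**The reduction.** Place $R$ disjoint copies of the drawing in the grid, with $m/R$ polynomial, and leave the remaining pixels unused. Let $\Pi$ be the total penalty. For edge potentials $\theta$ on $G$, let $\Phi(\theta)$ be the data terms for which the Potts score is

$$-\Pi+\tau\sum_{\text{copies}}\ \sum_e\theta_e\,[\text{the pixel of }\mu_e\text{ is true}].$$

Here one pixel is designated for each variable in each copy, and $\tau\in(0,1]$ is chosen below. The map $\Phi$ is affine. If $\theta$ has entries in $[-1,0]$, then $\Phi(\theta)$ has entries in $[-9,9]$.

Each assignment $\mathbf x$ on $G$ has an encoding with $\Pi=0$ and score $\tau R\,\theta(\mathbf x)$. Hence

$$J'(\theta,y)=J(\Phi(\theta),y)/(\tau R)$$

is an $h$-small bound on $G$, with the same matrices $A_\alpha$ as $J$. For $\theta\le0$ we have $\mathrm{LP}(\Phi(\theta))\le0$, so $J'$ satisfies the hypothesis of Theorem 5.1. That theorem gives a decodable $\theta$ with $\mathrm{MAP}(\theta)\le-1$, and an $h$-trap $y$ of $J$ with $J(\Phi(\theta),y)=0$.

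**Decodability.** Take any point of the local polytope of the grid. In one copy, let $\Pi'$ be the expected penalty, and let $\mu$ be the vector of truth probabilities at the designated pixels. The mass outside the relation on a grid edge is at most twice the expected penalty of that edge. So every elementary equation holds up to $6\Pi'$. Each equation in (1) is a signed sum of polynomially many elementary ones. It therefore holds up to an error $\rho$ that is at most a polynomial times $\Pi'$.

We repair $\mu$ as follows. Shift each $\mu_i$ by a constant so that it sums to one. Let $\xi(a)$ and $\xi'(b)$ be the resulting row and column deficits of $\mu_{ij}$. They are at most $2\rho$ in absolute value and have a common sum $\sigma$. Add

$$\xi(a)/k+\xi'(b)/k-\sigma/k^2$$

to $\mu_{ij}(a,b)$. Now Eq. (1) holds, and no entry has moved by more than $\rho$. Mix this vector with the uniform point of $M_L$ in the proportion $1:k^2\rho$. The result is nonnegative, so it lies in $M_L$, and each entry is within $2k^2\rho$ of the original $\mu$.

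Consequently, the original $\mu$ satisfies $\langle\theta,\mu\rangle\le\mathrm{LP}(\theta)+\Gamma\Pi'$, for a polynomial $\Gamma\ge1$ that serves for all $\theta$ with entries in $[-1,0]$. Choose $\tau=1/(2\Gamma)$. Summing over the copies, the LP objective on the grid is at most

$$\tau R\,\mathrm{LP}(\theta)-\tfrac12\,\mathbb E[\Pi].$$

The encoding of the MAP assignment of $\theta$ attains $\tau R\,\mathrm{LP}(\theta)$. Every optimum therefore has zero penalty and carries the unique optimal $\mu$ in every copy. This determines the label of every pixel. So $\phi=\Phi(\theta)$ is decodable, and $\mathrm{MAP}(\phi)\le-\tau R\le-m/h^C$ for a suitable constant $C$. □

The trap need not be an unusual starting point. Suppose that the dual accepts arbitrary edge potentials and has $J(\theta,0)\le0$ for $\theta\le0$, as Eq. (2) and its cluster tightenings do. If the unary terms are absorbed into the edges as in $\pi$, the proof gives the trap $y=0$.

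The dependence on $h$ in Theorem 6.1 is optimal up to the exponent. The matching bound uses a decomposition into strips, in the manner of Baker (1994).

**Proposition 6.2.** *In the standard dual of the grid Potts model, every $h$-trap has value at most $\mathrm{LP}(\phi)+2m/h$.*

*Proof.* Cut the grid into strips of $h$ rows, the last possibly shorter. At most $m/h$ edges cross between strips. Changing all messages $\delta_{ji}$ with $i$ in one strip has width at most $h$, so a trap is optimal for each such block.

The optimality conditions for a strip give distributions on the maximizers of its node terms and of its incident edge terms. These distributions satisfy Eq. (1) at the nodes of the strip. Keep them on the nodes and internal edges of each strip, and put $\mu_i\otimes\mu_j$ on each crossing edge. This gives a point $\mu\in M_L$.

Suppose that $\mu_i(a)\mu_j(b)>0$ on a crossing edge. Then $f_{ij}$ has maximizers of the form $(a,b')$ and $(a',b)$. The messages cancel in

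$$f_{ij}(a,b)+f_{ij}(a',b')-f_{ij}(a,b')-f_{ij}(a',b),$$

so this quantity is at least $-2$. Hence $f_{ij}(a,b)\ge\max f_{ij}-2$. The value of $\mu$ is thus at least the dual value minus $2m/h$. □

A single coordinate that enters many terms has large width under Definition 3.2. A second transformation covers blocks made of a few such coordinates, and so covers line searches along any fixed, subexponential dictionary of directions.

**Proposition 6.3.** *Suppose that $y$ has $M$ coordinates and $N(M+1)\le2^h$. Then Theorems 5.1 and 6.1 also hold when the permitted moves are instead those that change at most $h/2$ coordinates.*

*Proof.* Give each term $\alpha$ its own copy $y^\alpha$ of $y$. For each $\alpha<N$ and each coordinate $c$, add an indicator term $(\alpha,c)$ that enforces $y_c^\alpha=y_c^{\alpha+1}$. The new bound is $h$-small, and its finite points correspond to those of $J$, with the same values.

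Consider a move that changes $b$ coordinates of $y$. Its new graph, apart from isolated vertices, has a path decomposition whose $\alpha$-th bag contains $\alpha$ and the terms $(\alpha-1,c)$ and $(\alpha,c)$ for the changed $c$. Its width is at most $2b\le h$. Apply the theorems to the new bound. □

## 7 Conclusion

Suboptimal fixed points of dual coordinate descent are not an artifact of any one formulation. Already for three labels on a grid, they occur in every small dual, on instances that the pairwise LP solves exactly. Auxiliary variables, tighter relaxations and hypertree blocks do not remove them. The best error per pixel that such a method can guarantee from every starting point lies between $h^{-C}$ and $2/h$, provided that $h$ is large enough for the standard dual to be $h$-small.

A method that always reaches a decodable optimum must therefore leave the setting of Section 3. It can let the bound rise, as smoothing and subgradient methods do. It can use blocks of polynomial treewidth, or build new search directions from the instance. It can also control its starting point and trajectory, since we show that traps exist but not that every run meets one.

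Our exponent $C$ is large, and we have not tried to reduce it. It would be interesting to know whether the true error is of order $1/h$, and whether the result extends to duals with semidefinite terms of large dimension.
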